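\documentclass{llncs}
\usepackage{amsmath,amssymb,paralist}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\dist}{dist}

\title{Almost-Sure Termination of Integer Random Walks with Diophantine Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider loops that run a random walk on $\Z^d$ until a polynomial $f$ vanishes, and ask when they terminate almost surely on all inputs. The increments have mean zero and finite variance, and they generate $\Z^d$.
First, we show that such a loop terminates almost surely if $f$ vanishes on a translated sublattice of codimension two, or has a quadratic factor from an explicit list.
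Second, we show that there is no other reason for termination, provided that the irreducible cubic and quartic factors of $f$ have nonsingular leading forms. The dimension and the factors of all other degrees are arbitrary. Under this proviso, P\'olya's recurrence theorem extends from linear to polynomial equations.
Finally, we deduce that termination is decidable for quadratic $f$ in every dimension.
\end{abstract}

\section{Introduction}

\noindent{\em Probabilistic Loops.}
Among the simplest probabilistic programs are the \emph{incremental loops} of Huang, Fu and Chatterjee~\cite{HFC}. Their variables hold integers, each iteration adds an independent random vector, and the guard may be nonlinear. We study the loops
\begin{equation}\label{eq:loop}
P_f:\qquad \textbf{while}~f(x)\ne 0~\textbf{do}~x:=x+r~\textbf{od},
\end{equation}
where $f$ is a nonzero integer polynomial in $d\ge2$ variables. Throughout, $r$ has mean zero and finite variance, and its support generates $\Z^d$. Thus $P_f$ searches at random for a solution of a Diophantine equation.

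\smallskip\noindent{\em Termination Problems.}
We ask whether $P_f$ stops with probability one from every input. Whether it can stop at all is Hilbert's tenth problem, which is undecidable~\cite{Mat}. Almost-sure termination needs many solutions, well spread out. The walk makes about $B^2$ steps at distance about $B$ from the origin, so it needs roughly $B^{d-2}$ solutions of that size.

\smallskip\noindent{\em Previous Results.}
The following results bear on this question.
\begin{compactitem}
\item \emph{Progress functions.} An incremental loop terminates almost surely if some linear function is positive on the guard and has increments with nonpositive mean and finite nonzero variance~\cite{HFC}. The guard must then lie in a half-space, which never happens for $P_f$.
\item \emph{General proof rules.} Supermartingale rules are sound~\cite{MMKK} and can be made complete~\cite{MS}. They do not say which loops have a certificate, and the general problem is $\Pi^0_2$-complete~\cite{KK}.
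\item \emph{Linear equations.} By the theorem of P\'olya and its extension by Chung and Fuchs~\cite{CF,Spitzer}, the integer solutions of a solvable rational linear system are hit almost surely from every input exactly when the system has rank at most two.
\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
We call a rational affine subspace of codimension two a \emph{linear exit} if it contains an integer point and $f$ vanishes on it. A \emph{quadratic exit} is a quadratic factor of $f$ satisfying the three elementary conditions of Definition~\ref{def:exits}.
\begin{compactitem}
\item {\em Soundness.} For every $f$, an exit of either kind implies almost-sure termination (Theorem~\ref{thm:sound}). For example, the walk on $\Z^3$ almost surely solves $x^2+y^2+1=z^2$, although this surface contains no real line.
\item {\em Completeness.} Suppose that the irreducible cubic and quartic factors of $f$ have nonsingular leading forms. Then $P_f$ terminates almost surely only if $f$ has an exit (Theorem~\ref{thm:complete}). This is our main result. In particular, if $d\ge5$ and $f$ has degree at least three and a nonsingular leading form, then $P_f$ does not terminate almost surely.
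\item {\em Algorithmic Methods.} Almost-sure termination is decidable for quadratic $f$ in any number of variables. Under the hypothesis of Theorem~\ref{thm:complete} it is semi-decidable. Deciding it for all such $f$ would decide whether a smooth plane curve has a rational point.
\end{compactitem}
We do not settle completeness for cubic and quartic factors with singular leading forms.

\smallskip\noindent{\em Recent Related Work.}
The dimension growth theorems~\cite{Sal,Ver} bound the number of integer points of size $B$ on many hypersurfaces by $O(B^{d-2+\eps})$. This just fails to imply non-termination. We need an exponent below $d-2$. In degree at least five we derive one from a theorem of Salberger on surfaces. Degrees three and four need a different argument, which is the main technical part of this paper. Section~\ref{sec:related} gives further comparisons and credits.

\section{Preliminaries}

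\subsection{Basic Notations and Concepts}

We write $a\ll b$ for $a=O(b)$, and $a\asymp b$ for $a\ll b\ll a$. Implied constants may depend on the polynomial and on $\eps>0$, but not on the large parameter $B$.

\smallskip\noindent{\bf Random Walks.}
A random walk on $\Z^d$ is \emph{centred} if its increments have mean zero and finite variance and their support generates the group $\Z^d$. A set is \emph{recurrent} if, from every starting point, it is almost surely visited infinitely often. It is \emph{transient} if, from every starting point, it is almost surely visited finitely often. A finite union of transient sets is transient. For a centred walk with $d\le2$, every nonempty set is recurrent~\cite{CF,Spitzer}.

\smallskip\noindent{\bf Capacity.}
Let $d\ge3$. The capacity of finite sets for the simple random walk is monotone and subadditive. A ball of radius $s\ge1$ has capacity $O(s^{d-2})$, and
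\begin{equation}\label{eq:energy}
\capa(E)\gg |E|^2\Big/\sum_{x,y\in E}(1+|x-y|)^{2-d}.
\end{equation}
Wiener's test says that $E\subseteq\Z^d$ is recurrent if
\[
\sum_{j\ge1}2^{-j(d-2)}\capa\bigl(E\cap\{|x|\le2^j\}\bigr)=\infty,
\]
and transient otherwise~\cite{IM,LL}. By subadditivity, one may use dyadic shells in place of balls. By theorems of Spitzer~\cite{Spitzer} for $d=3$ and Uchiyama~\cite{Uch} for $d\ge4$, all centred walks on $\Z^d$ have the same recurrent sets and the same transient sets.

\begin{lemma}\label{lem:tests}
Let $d\ge3$ and $E\subseteq\Z^d$.
\begin{compactitem}
\item[(T)] Suppose that for some $\delta>0$ and all large $B$, the set $E\cap\{B/2<|x|\le B\}$ is covered by balls of radii $s_i\ge1$ with $\sum_i s_i^{d-2}\ll B^{d-2-\delta}$. Then $E$ is transient.
\item[(R)] Suppose that for all large $B$ there is a set $E_B\subseteq E$ of $\gg B^{d-2}$ points of norm $O(B)$ such that, for every $s\ge1$, only $O(|E_B|s^{d-2})$ pairs of its points are within distance $s$. Then $E$ is recurrent.
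\end{compactitem}
\end{lemma}
\begin{proof}
In (T) the terms of Wiener's series decay geometrically. In (R), a dyadic decomposition bounds the sum in~\eqref{eq:energy} by $O(|E_B|\log B)$. So $\capa(E_B)\gg B^{d-2}/\log B$, and Wiener's series diverges with $\sum1/j$.\qed
\end{proof}

\noindent{\bf Polynomials.}
We write $Z(g)$ for the set of integer zeros of $g$. The \emph{leading form} $F$ of $g$ is its homogeneous part of top degree. It is \emph{nonsingular} if $\nabla F$ has no complex zero other than the origin. A polynomial is \emph{absolutely irreducible} if it is irreducible over $\C$. Factors are always taken with integer coefficients.

\smallskip\noindent{\bf Essential Variables.}
Let $k$ be the codimension of $\{v\in\Q^d:\partial_vg=0\}$. We say that $g$ has $k$ \emph{essential variables}. After a change of coordinates in $\mathrm{GL}_d(\Z)$, $g$ is a polynomial in the first $k$ coordinates, which we call its \emph{reduction}. These coordinates of a centred walk form a centred walk on $\Z^k$. Hence recurrence and transience of $Z(g)$ can be checked on the reduction.

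\subsection{The Syntax and Semantics of the Loops}

Started at $x_0\in\Z^d$, the loop~\eqref{eq:loop} follows a centred walk from $x_0$ and stops at its first visit to $Z(f)$. We call $P_f$ \emph{almost-surely terminating} (AST) if it stops with probability one for every $x_0$. By the Markov property, the unstopped walk then visits $Z(f)$ after any given time. So $P_f$ is AST if and only if $Z(f)$ is recurrent.

\section{Capacity Based Approach to Termination}

We first settle quadratic equations, and then state the termination rule.

\begin{proposition}[Quadrics]\label{prop:quadric}
Let $g$ be an integer polynomial of degree two with leading form $Q$, and suppose that
\begin{compactitem}
\item[(Q1)] $g$ has $k\ge3$ essential variables.
\end{compactitem}
Then $Z(g)$ is recurrent if both of the following hold, and transient otherwise:
\begin{compactitem}
\item[(Q2)] $g$ has an integer zero at which $\nabla g\ne0$;
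\item[(Q3)] $Q$ takes both signs, or $k=3$ and $Q$ has rank two.
\end{compactitem}
\end{proposition}

\begin{proof}
Pass to the reduction, so that $d=k$. The linear part of $g$ is then injective on the kernel of $Q$, so $Q$ has rank $d$ or $d-1$.

\smallskip\noindent\emph{Rank $d$.}
Write $g(x)=Q(x-c)-n$ with $c\in\Q^d$. If (Q2) or (Q3) fails, then $Z(g)$ is finite. So let $Q$ be indefinite and let $c+z\in Z(g)$ with $z\ne0$.

Let $G=\mathrm{SO}(Q,\R)$, and let $\Gamma$ consist of the integer matrices $\gamma\in G$ with $\gamma c\equiv c\pmod{\Z^d}$. Then $c+\Gamma z\subseteq Z(g)$. The group $\Gamma$ has finite index in $\mathrm{SO}(Q,\Z)$, and $G$ is semisimple because $d\ge3$. Hence $\Gamma\backslash G$ has finite invariant measure~\cite{BHC}, which we normalize to one.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $Q$. Choose real null vectors $e_\pm$ with $\langle e_+,e_-\rangle=1$. Let $t_B\in G$ multiply $e_\pm$ by $B^{\pm1}$ and fix their orthogonal complement. For $B\ge1$,
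\[
t_Bv=B\langle v,e_-\rangle e_++O(|v|).
\]
By Witt's theorem, the maps $\omega\mapsto\omega e_\pm$ are submersions from $G$ to the punctured null cone. A hyperplane meets this cone in a null set, so $\langle z,\omega e_-\rangle\ne0$ for almost every $\omega$. Choose a compact set $\Omega\subseteq G$ on which this function has no zero and whose image in $\Gamma\backslash G$ has measure at least $2/3$.

This image meets its right translate by $t_B^{-1}$ in measure at least $1/3$. So
$\Omega_B=\{\omega\in\Omega:\omega t_B\in\Gamma\Omega\}$
has Haar measure at least $1/3$. For $\omega\in\Omega_B$, write $\omega t_B=\gamma\omega'$ with $\gamma\in\Gamma$ and $\omega'\in\Omega$. Then
\[
\gamma z=\omega t_B\omega'^{-1}z=B\langle z,\omega'e_-\rangle\,\omega e_++O(1).
\]
Thus $|\gamma z|\asymp B$, and the projective point $[\gamma z]$ is within $O(1/B)$ of $[\omega e_+]$.

The points $[\omega e_+]$ lie on the real projective quadric $Q=0$, a compact manifold of dimension $d-2$. The preimage in $\Omega$ of a ball of radius $\rho$ has measure $O(\rho^{d-2})$. For a large constant $C$, a maximal $(C/B)$-separated subset of $\{[\omega e_+]:\omega\in\Omega_B\}$ therefore has $\gg B^{d-2}$ elements. For each of them, put one corresponding point $c+\gamma z$ into $E_B$. These points are distinct. If two of them are within distance $s\ge1$, the corresponding elements are within $O(s/B)$. So each point has $O(s^{d-2})$ others within distance $s$, and (R) applies.

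\smallskip\noindent\emph{Rank $d-1$.}
In suitable integer coordinates, $g=\beta x_d+g_0(y)$, where $y\in\Z^{d-1}$, $\beta\ne0$, and $Q$ is nondegenerate as a form in $y$. If (Q2) fails, then $Z(g)$ is empty. Otherwise there is a coset $Y$ of $\beta\Z^{d-1}$ all of whose points lift to $Z(g)$.

Suppose that $Q$ is indefinite. Take the $y\in Y$ with $B/2\le|y|\le B$ that lie within a large fixed distance of the real cone $Q=0$ in $\R^{d-1}$. This cone is smooth of dimension $d-2$ away from the origin. So there are $\gg B^{d-2}$ such points, and $O(s^{d-2})$ in each ball of radius $s\ge1$. They satisfy $|g_0(y)|\ll B$, and (R) applies to their lifts.

Suppose that $Q$ is definite. Zeros of norm at most $B$ have $|y|\ll\sqrt B$, so there are $O(B^{(d-1)/2})$ of them. For $d\ge4$, (T) applies.

It remains to treat definite $Q$ with $d=3$. Let $E_B$ consist of the lifts of the $y\in Y$ with $|y|\le\sqrt B$, so that $|E_B|\asymp B$. Fix $h\in\Z^2$ with $0<|h|\le\min(s,2\sqrt B)$. The function $y\mapsto g_0(y+h)-g_0(y)$ is affine, with an integer gradient of norm $\asymp|h|$. Let $e$ be the greatest common divisor of the entries of this gradient. The function takes $O(s/e)$ values of size $O(s)$, each at $O(e\sqrt B/|h|)$ integer points of the disc. Hence the number of pairs of distinct points within distance $s$ is $\ll\sum_h s\sqrt B/|h|\ll sB$, and (R) applies.\qed
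\end{proof}

\begin{definition}[Exits]\label{def:exits}
A \emph{linear exit} of $f$ is a rational affine subspace of codimension two that contains an integer point and on which $f$ vanishes. A \emph{quadratic exit} of $f$ is a factor of degree two that satisfies (Q1)--(Q3).
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
If the walk is centred and $f$ has a linear or a quadratic exit, then $P_f$ is AST.
\end{theorem}
\begin{proof}
The integer points of a linear exit form a fibre of a surjective homomorphism $\Z^d\to\Z^2$. The image of the walk is a centred planar walk, so it visits every point infinitely often. For a quadratic exit, apply Proposition~\ref{prop:quadric}.\qed
\end{proof}

\begin{example}
The loop with guard $x^2+y^2\ne z$ is AST, while the loop with guard $x^2+y^2+w^2\ne z$ is not. The loop with guard $x^2+y^2\ne3z^2+1$ is AST. The loop with guard $x^2+y^2\ne3z^2$ is not, because the origin is the only integer zero. So the real shape of the guard at infinity does not determine termination.\qed
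\end{example}

\section{Point Counting Based Approach to Non-termination}

The next two propositions show that, in the cases they cover, equations of higher degree give no further recurrent sets. Full proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Degree at Least Five]\label{prop:five}
Let $g$ be an absolutely irreducible integer polynomial of degree at least five in $d\ge3$ variables. If $g$ has no linear exit, then it has $O(B^{d-2-1/20})$ integer zeros of norm at most $B$. In particular, $Z(g)$ is transient.
\end{proposition}

\noindent{\em Key Proof Ideas.}
We cut the hypersurface by parallel three-dimensional spaces. Salberger's theorem saves a power of $B$ on each slice, except on the lines it contains. If the direction of slicing can be chosen so that these lines lie in a proper subvariety, they carry few points. Otherwise we show that all integer points lie in a proper subvariety.\qed

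\begin{proposition}[Degrees Three and Four]\label{prop:three}
Let $g$ be an integer polynomial of degree three or four in $d\ge3$ variables whose leading form is nonsingular. If $g$ has no linear exit, then $Z(g)$ is transient.
\end{proposition}

\noindent{\em Key Proof Ideas.}
For a small power $L$ of $B$, we cover the zeros of size $B$ by about $(B/L)^{d-2}$ long thin boxes of volume $L^d$. A determinant argument puts the integer zeros in each box on a quadric, and hence on a variety of codimension two. If lattice reduction turns the box into a cube of side about $L$, it holds at most about $L^{d-5/2}$ zeros, which saves a power of $B$. The difficulty is that other boxes may hold many more points. We control them by a mean value bound that needs curvature in only one direction. The finitely many directions without curvature are handled by capacity if $d\ge4$, and by a separate count if $d=3$.\qed

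\begin{definition}[Admissible Polynomials]
The polynomial $f$ is \emph{admissible} if, for each absolutely irreducible factor $g$ of degree three or four with at least three essential variables, the reduction of $g$ has a nonsingular leading form.
\end{definition}

This is slightly weaker than the hypothesis stated in the introduction. Every irreducible polynomial of degree other than three and four is admissible, and so is a generic cubic or quartic.

\begin{theorem}[Completeness]\label{thm:complete}
Let the walk be centred and let $f$ be admissible. Then $P_f$ is AST if and only if $f$ has a linear or a quadratic exit. If $f$ has neither, then $Z(f)$ is transient.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. Suppose that $f$ has no exit. It suffices to show that $Z(g)$ is transient for each nonconstant factor $g$ that is irreducible over $\Q$.

If $g$ has at most two essential variables, then every integer zero lies on a linear exit, so $Z(g)$ is empty. Otherwise pass to the reduction, which again has no linear exit. If $g$ is quadratic, apply Proposition~\ref{prop:quadric}. If $g$ is not absolutely irreducible, its integer zeros lie on all of its conjugate components. They thus lie in an algebraic set of codimension at least two, and Lemma~\ref{lem:small} and (T) apply. The remaining cases are Propositions~\ref{prop:five} and~\ref{prop:three}.\qed
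\end{proof}

\begin{corollary}\label{cor:five}
Let the walk be centred, let $d\ge5$, and let $f$ be nonconstant with a nonsingular leading form $F$. Then $P_f$ is AST if and only if $\deg f\le2$, $F$ takes both signs, and $f$ has an integer zero.
\end{corollary}
\begin{proof}
Degree one is clear. Degree two follows from Proposition~\ref{prop:quadric}. Indeed, if the centre is an integer zero, there is another one, because an indefinite rational form in five or more variables has a nontrivial zero (Meyer's theorem).

In higher degree, $f$ is irreducible and admissible. A linear exit would give $F=l_1F_1+l_2F_2$ with linear forms $l_1,l_2$. The four forms $l_1,l_2,F_1,F_2$ have a common nontrivial complex zero, and $\nabla F$ vanishes there. So there is no exit.\qed
\end{proof}

\begin{example}
The loop with guard $x^3+y^3+z^3\ne n$ is AST exactly when $n$ is a cube. If $n=c^3$, the line $(t,-t,c)$ is a linear exit. Otherwise the 27 lines of the surface are, up to permuting the variables, $x+\zeta y=0$, $z=\zeta'\sqrt[3]{n}$ with $\zeta^3=\zeta'^3=1$. None of them is rational.\qed
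\end{example}

\section{Algorithmic Methods and Extensions}

\noindent{\em Algorithmic Methods.}
An exit is a finite object, and it does not depend on the distribution of the increments.

\begin{theorem}
For loops $P_f$ with a centred walk, and with $d$ part of the input, AST is
\begin{compactenum}
\item decidable if $\deg f\le2$;
\item semi-decidable if $f$ is admissible;
\item decidable if $f$ is admissible and each irreducible factor of degree at least three vanishes on only finitely many complex affine subspaces of codimension two.
\end{compactenum}
\end{theorem}
\begin{proof}
(1) Solvability of a quadratic equation in integers is decidable~\cite{Siegel,GS}. This settles the case of at most two essential variables. Otherwise we must check (Q2) and (Q3) for the reduction, and (Q3) is linear algebra. Condition (Q2) amounts to solvability, unless the reduction is $Q(x-c)$ with $c$ integral. In that case it says that $Q$ has a nontrivial rational zero, which is decidable by the Hasse--Minkowski theorem.

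(2) Enumerate the candidate exits and apply Theorem~\ref{thm:complete}.

(3) An exit of $f$ is an exit of an irreducible factor. Apply (1) to the factors of degree at most two. For the others, compute the finitely many subspaces by elimination, and test the rational ones for an integer point.\qed
\end{proof}

\noindent{\em An Arithmetic Obstacle.}
Let $f$ be a form in three variables. A rational point of the projective curve $f=0$ gives a linear exit, and without one $Z(f)=\{0\}$. So a decision procedure for all admissible $f$ would decide whether a smooth plane curve has a rational point. We know of no algorithm for that problem.

\smallskip\noindent{\em Sublattices.}
If the increments generate a subgroup of finite index in $\Z^d$, the results apply to each coset after an affine change of variables. This change preserves admissibility.

\section{Applicability of Our Approaches}

\begin{remark}[Full Rank Is Needed]
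Let $(y,z)$ perform a simple planar walk, let the variables $x$ stay constant, and take the guard $p(x)\,y\ne(2z+1)(3z+1)$. By the Chinese remainder theorem, the equation has a solution $(y,z)$ exactly when $p(x)\ne0$. So this loop is AST exactly when $p$ has no integer zero. That property is not semi-decidable~\cite{Mat}.\qed
\end{remark}

\begin{remark}[Open Cases]
Admissibility is used only to apply Proposition~\ref{prop:three}. We expect Theorem~\ref{thm:complete} to hold without it, but we have no proof. Our results do not cover nonzero drift, inequality guards, or termination from a single given input.\qed
\end{remark}

\section{Related Works}\label{sec:related}

\noindent{\em Termination Analysis.}
Decision procedures are known for constant probability programs with one linear inequality as guard~\cite{GGH}. They are also known for finiteness of the expected runtime of loops with linear guards and two commuting diagonalizable updates~\cite{MG}. In these works and in~\cite{HFC}, the loop stops by crossing a boundary. Our loops must hit a thin set exactly, which is why arithmetic enters.

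\smallskip\noindent{\em Random Walks and Arithmetic Sets.}
An early arithmetic use of Wiener's test concerns the primes on an axis of $\Z^3$~\cite{McKean}. Grebennikov and Kwan~\cite{GK} use lattice point counts to bound the probability that a random sum lies on a variety at one given time. Counting integer points on quadrics through $\Gamma\backslash G$ goes back to~\cite{DRS,EM}. Proposition~\ref{prop:quadric} uses the same homogeneous space, but needs well-spread points rather than an asymptotic count.

\smallskip\noindent{\em Counting Integer Points.}
The arithmetic input to Proposition~\ref{prop:five} is due to Salberger~\cite{Sal} and Pila~\cite{Pila}. Slicing is standard in that area, and our geometric step is a form of B.~Segre's description of varieties with many lines. Verzobio~\cite{Verz} improves on dimension growth for smooth hypersurfaces of degree at least six.

The closest predecessor of Proposition~\ref{prop:three} is Heath-Brown's power saving for $F(x_1,x_2,x_3)=N$ with $F$ a nonsingular form~\cite{HB}. It already covers our example of three cubes. He combines the determinant method of Bombieri and Pila~\cite{BP} with lattice reduction in thin boxes, an idea also used by Elkies~\cite{Elkies}. We treat every dimension and arbitrary terms of lower order. Lemma~\ref{lem:mean} is a variant of the bounds of Huxley~\cite{Hux} and J.-J.~Huang~\cite{Huang} for rational points near curved manifolds. Its proof uses the weighted height function of Eskin, Margulis and Mozes~\cite{EMM}.

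\section{Conclusion}

For centred walks and admissible polynomials, we determined when a random search solves a Diophantine equation almost surely from every input. It does so exactly when the solutions contain a translated sublattice of codimension two or a quadric from an explicit list. This gives finite termination certificates for that class, and a decision procedure for quadratic equations in every dimension.

\begin{thebibliography}{99}
\bibitem{BP} E.~Bombieri and J.~Pila. The number of integral points on arcs and ovals. {\em Duke Math. J.} 59, 1989.
\bibitem{BHC} A.~Borel and Harish-Chandra. Arithmetic subgroups of algebraic groups. {\em Ann. of Math.} 75, 1962.
\bibitem{Cassels} J.~W.~S. Cassels. {\em An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{CF} K.~L. Chung and W.~H.~J. Fuchs. On the distribution of values of sums of random variables. {\em Mem. Amer. Math. Soc.} 6, 1951.
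\bibitem{DRS} W.~Duke, Z.~Rudnick, and P.~Sarnak. Density of integer points on affine homogeneous varieties. {\em Duke Math. J.} 71, 1993.
\bibitem{Elkies} N.~D. Elkies. Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. In {\em ANTS}, 2000.
\bibitem{EMM} A.~Eskin, G.~Margulis, and S.~Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. {\em Ann. of Math.} 147, 1998.
\bibitem{EM} A.~Eskin and C.~McMullen. Mixing, counting, and equidistribution in Lie groups. {\em Duke Math. J.} 71, 1993.
\bibitem{GGH} J.~Giesl, P.~Giesl, and M.~Hark. Computing expected runtimes for constant probability programs. In {\em CADE}, 2019.
\bibitem{GK} A.~Grebennikov and M.~Kwan. Geometric Littlewood--Offord problems via lattice point counting. arXiv:2505.24699, 2025.
\bibitem{GS} F.~Grunewald and D.~Segal. How to solve a quadratic equation in integers. {\em Math. Proc. Cambridge Philos. Soc.} 89, 1981.
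\bibitem{HB} D.~R. Heath-Brown. Sums and differences of three $k$th powers. {\em J. Number Theory} 129, 2009.
\bibitem{Huang} J.-J. Huang. The density of rational points near hypersurfaces. {\em Duke Math. J.} 169, 2020.
\bibitem{HFC} M.~Huang, H.~Fu, and K.~Chatterjee. New approaches for almost-sure termination of probabilistic programs. In {\em APLAS}, 2018.
\bibitem{Hux} M.~N. Huxley. The rational points close to a curve. {\em Ann. Scuola Norm. Sup. Pisa} 21, 1994.
\bibitem{IM} K.~It\^o and H.~P. McKean. Potentials and the random walk. {\em Illinois J. Math.} 4, 1960.
\bibitem{KK} B.~L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. In {\em MFCS}, 2015.
\bibitem{KM} D.~Kleinbock and G.~Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. {\em Ann. of Math.} 148, 1998.
\bibitem{LL} G.~F. Lawler and V.~Limic. {\em Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
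\bibitem{MS} R.~Majumdar and V.~R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. {\em PACMPL} 9 (POPL), 2025.
\bibitem{Mat} Y.~Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{MMKK} A.~McIver, C.~Morgan, B.~L. Kaminski, and J.-P. Katoen. A new proof rule for almost-sure termination. {\em PACMPL} 2 (POPL), 2018.
\bibitem{McKean} H.~P. McKean (Part I) and P.~Erd\H{o}s (Part II). A problem about prime numbers and the random walk. {\em Illinois J. Math.} 5, 1961.
\bibitem{MG} \'E.~Meyer and J.~Giesl. Deciding termination of simple randomized loops. arXiv:2506.18541, 2025.
\bibitem{Pila} J.~Pila. Density of integral and rational points on varieties. {\em Ast\'erisque} 228, 1995.
\bibitem{Sal} P.~Salberger. Counting rational points on projective varieties. {\em Proc. London Math. Soc.} 126, 2023.
\bibitem{Siegel} C.~L. Siegel. Zur Theorie der quadratischen Formen. {\em Nachr. Akad. Wiss. G\"ottingen}, 1972.
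\bibitem{Spitzer} F.~Spitzer. {\em Principles of Random Walk}. Springer, second edition, 1976.
\bibitem{Uch} K.~Uchiyama. Wiener's test for random walks with mean zero and finite variance. {\em Ann. Probab.} 26, 1998.
\bibitem{Ver} F.~Vermeulen. Dimension growth for affine varieties. {\em Int. Math. Res. Not.}, 2024.
\bibitem{Verz} M.~Verzobio. Counting rational points on smooth hypersurfaces with high degree. arXiv preprint, 2025.
\end{thebibliography}

\appendix

\section{Properties of Integer Points and Lattices}

The degree of an algebraic set is the sum of the degrees of its components. In (F1)--(F3) we count integer points in a cube of side $B\ge1$. The constants there depend only on the ambient dimension, the degree and $\eps$.

\begin{compactitem}
\item[(F1)] An algebraic set of dimension $j$ has $O(B^j)$ integer points. A nonzero polynomial of degree $D$ vanishes on at most a fraction $D/\min_iN_i$ of an $N_1\times\dots\times N_j$ grid (Schwartz--Zippel).
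\item[(F2)] An absolutely irreducible variety over $\Q$ of dimension $j$ and degree $D$ has $O(B^{j-1+1/D+\eps})$ integer points~\cite{Pila}.
\item[(F3)] On an absolutely irreducible surface of degree $D$ in affine three-space over $\Q$, there are $O(B^{1/\sqrt D+\eps})$ curves of degree $O(1)$ that contain all but $O(B^{2/\sqrt D+\eps})$ of the nonsingular integer points~\cite[Theorem 7.2]{Sal}.
\end{compactitem}

Let $\Lambda\subseteq\R^d$ be a lattice of covolume one with successive minima $\lambda_1\le\dots\le\lambda_d$. Put
\[
\ell_i=\max(1,1/\lambda_i),\qquad \alpha(\Lambda)=\max_W\frac1{\covol(W)}.
\]
Here $W$ ranges over the primitive subgroups of $\Lambda$, covolumes are taken in the real span, and $\covol(0)=1$. See~\cite{Cassels,EMM} for (F4) and (F5).

\begin{compactitem}
\item[(F4)] We have $\alpha(\Lambda)\asymp\ell_1\cdots\ell_d$ and $\ell_d\asymp1$. The ball of radius $s$ about the origin contains $\asymp\prod_i\max(1,s/\lambda_i)$ lattice points. There is a \emph{reduced basis}, in which the $i$th coordinate of any vector $v$ is $O(|v|/\lambda_i)$.
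\item[(F5)] $\covol(W\cap W')\covol(W+W')\le\covol(W)\covol(W')$.
\end{compactitem}

A function $k$ is \emph{$C$-good} on an interval if, for every subinterval $J$ and every $t>0$, the set $\{u\in J:|k(u)|<t\sup_J|k|\}$ has measure at most $Ct^{1/2}|J|$. The maximum of the absolute values of $C$-good functions is $C$-good. The following is a special case of~\cite[Theorem 5.2]{KM}.

\begin{compactitem}
\item[(F6)] Let $J$ be an interval, and let $M$ be a continuous map from its concentric $27$-fold dilate to $\mathrm{SL}_3(\R)$. Let $0<\sigma\le1/3$. Suppose that for each primitive $W\subseteq\Z^3$, the function $\covol(M(u)W)$ is $C$-good on the dilate and has supremum at least $\sigma$ on $J$. Then for all $t>0$, the set $\{u\in J:\lambda_1(M(u)\Z^3)<t\}$ has measure $O_C((t/\sigma)^{1/2}|J|)$.
\end{compactitem}

\section{Proofs for the Counting Results}\label{app:proofs}

Throughout, $d\ge3$, the polynomial $g$ has no linear exit, and $X\subseteq\C^d$ is its zero set. The absence of linear exits is preserved by affine automorphisms of $\Z^d$.

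\begin{lemma}\label{lem:small}
Let $Y\subseteq X$ be an algebraic set over $\Q$ of dimension at most $d-2$. A cube of side $B\ge1$ contains $O(B^{d-5/2+\eps})$ integer points of $Y$. The constant depends only on $d$, $\deg Y$ and $\eps$.
\end{lemma}
\begin{proof}
Consider an irreducible component. If it is not defined over $\Q$, its integer points lie in its intersection with a distinct conjugate. In that case, or if its dimension is at most $d-3$, use (F1). Otherwise it is defined over $\Q$ and has dimension $d-2$. If it is linear, it has no integer point, since it is not an exit. If it is not linear, use (F2).\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:five}}

Let $D=\deg g$. For $x\in X$, let $C_x\subseteq\PP^{d-1}$ be the algebraic set of directions of the lines in $X$ through $x$. The empty set has dimension $-1$. By Bertini's theorem, the restriction of $g$ to a general affine three-space is absolutely irreducible of degree $D$.

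\smallskip\noindent\emph{Case 1: $\dim C_x<d-3$ for some $x\in X$.}
A general plane in $\PP^{d-1}$ misses this $C_x$. Rational points are dense in the Grassmannian. So we can choose a rational three-dimensional linear space $\Pi$ such that $\PP(\Pi)$ misses $C_x$, and $g$ is absolutely irreducible of degree $D$ on some translate of $\Pi$.

The union of the lines in $X$ parallel to $\Pi$ is closed, being the projection of a closed subset of $X\times\PP(\Pi)$. It misses $x$. Absolute irreducibility is an open condition, so the translates of $\Pi$ on which it fails also meet $X$ within a proper closed subset. Both subsets are defined over $\Q$. By Lemma~\ref{lem:small}, they hold $O(B^{d-5/2+\eps})$ integer points of norm at most $B$, and we discard them.

The other integer points lie on $O(B^{d-3})$ translates of $\Pi$. Apply (F3) on each translate, and add the singular locus of the slice to the list of curves. The points on lines have been discarded. Every other irreducible curve has $O(B^{1/2+\eps})$ integer points, by (F2) if it is defined over $\Q$ and by B\'ezout's theorem otherwise. So each slice contributes
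\[
O\bigl(B^{2/\sqrt5+\eps}+B^{1/\sqrt5+1/2+2\eps}\bigr)=O(B^{19/20}),
\]
which gives the stated bound.

\smallskip\noindent\emph{Case 2: $\dim C_x\ge d-3$ for all $x\in X$.}
By Lemma~\ref{lem:small}, it suffices to show that $Z(g)$ is not Zariski dense in $X$. Suppose that it is dense. Since $X$ is not a hyperplane, its smooth points with nonzero second fundamental form make up a dense open set. Let $x$ be an integer point of this set. Then $C_x$ lies in
\[
\{[v]:\nabla g(x)\cdot v=0,\ v^{\mathrm T}\nabla^2g(x)v=0\},
\]
a quadric of pure dimension $d-3$. So the union of the $(d-3)$-dimensional components of $C_x$ has degree one or two, and it is defined over $\Q$. Degree one would give a linear exit through $x$. Hence the degree is two, and for general $\Pi$ the slice $X\cap(x+\Pi)$ contains two distinct lines through $x$.

The pairs $(x,\Pi)$ with this last property form a constructible set. We have just shown that it is dense in the product of $X$ with the Grassmannian, so it contains a dense open set. Therefore a general three-dimensional slice of $X$ is an irreducible surface of degree $D$ with two lines through its general point. Classically, the only such surfaces are planes and quadrics. This contradicts $D\ge5$.\qed

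\subsection{Proof of Proposition~\ref{prop:three}}

Let $F$ be the leading form of $g$ and put $m=d-2$. Since $F$ is nonsingular and $d\ge3$, both $F$ and $g$ are absolutely irreducible. We verify (T) for the zeros with $B/2<|x|\le B$.

\smallskip\noindent{\bf Charts at Infinity.}
Consider a real point of the projective hypersurface $F=0$. By Euler's identity, we may permute the coordinates so that $x_1\ne0$ and $\partial_dF\ne0$ there. Write $x=(x_1,x',x_d)$. Apply the implicit function theorem to the homogenization of $g$. The large real zeros of $g$ with direction near the given point then satisfy $|x_1|\asymp|x|$ and
\[
x_d/x_1=\psi(u,v),\qquad u=x'/x_1\in U,\quad v=1/x_1.
\]
Here $U\subseteq\R^m$ is a closed cube and $\psi$ is analytic near $U\times\{0\}$. Finitely many such charts contain all large real zeros, so we fix one. Put $\varphi(u)=\psi(u,0)$. Extend $\varphi$ from a neighbourhood of $U$ to a smooth function on $\R^m$ with compact support.

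Call a point \emph{flat} if $\nabla^2\varphi$ vanishes there. There are only finitely many flat points near $U$. Indeed, the Gauss map $[x]\mapsto[\nabla F(x)]$ is given by forms of positive degree with no common zero, so it contracts no curve. It is constant on each component of the algebraic subset of $\{F=0\}$ where its differential vanishes. That subset is therefore finite, and it contains the flat points.

\smallskip\noindent{\bf A Family of Lattices.}
For $T\ge1$, define a linear map of determinant one and a lattice by
\begin{gather*}
M_{T,u}\,x=\Bigl(x_1/T,\ \ x'-ux_1,\ \ T\bigl(x_d-\varphi(u)x_1-\nabla\varphi(u)\cdot(x'-ux_1)\bigr)\Bigr),\\
\Lambda_T(u)=M_{T,u}\Z^d.
\end{gather*}
With $A_R=\mathrm{diag}(1/R,1,\dots,1,R)$ we have $M_{RT,u}=A_RM_{T,u}$. The map $A_R$ changes covolumes by a factor between $1/R$ and $R$. Hence, for bounded $u$,
\begin{equation}\label{eq:trivial}
\alpha(\Lambda_T(u))\ll T.
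\end{equation}
Direct substitution gives $M_{T,u+h/T}=N(h)M_{T,u}$, where
\begin{gather*}
N(h)y=\bigl(y_1,\ y'-hy_1,\ y_d-b(h)\cdot(y'-hy_1)-c(h)y_1\bigr),\\
c(h)=T^2\bigl(\varphi(u+h/T)-\varphi(u)-\nabla\varphi(u)\cdot h/T\bigr),\qquad b=\nabla c.
\end{gather*}
Note that $\nabla^2c(h)=\nabla^2\varphi(u+h/T)$. For bounded $h$, the maps $N(h)^{\pm1}$ are bounded uniformly in $T$ and $u$. So moving $u$ by $O(1/T)$ changes all lengths and covolumes in $\Lambda_T(u)$ by bounded factors. We call this \emph{bounded distortion}.

For $\kappa>0$, let $U_\kappa=\{u\in U:\|\nabla^2\varphi(u)\|\ge\kappa\}$, with the operator norm. Let $V_T$ be the set of points within $2/T$ of $U_\kappa$ in the maximum norm.

\begin{lemma}[Mean Height]\label{lem:mean}
For each $\eps\in(0,1)$ there is $\eta>0$ such that, with $\kappa=B^{-\eta}$,
\[
\int_{V_T}\alpha(\Lambda_T(u))\,du\ll B^\eps\qquad\text{for all }1\le T\le B.
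\]
\end{lemma}
\begin{proof}
Put $\tau=\eps/(3d^2+4)$, $\eta=\tau^2$ and $R=\lceil B^\tau\rceil$. If $T<R^2$, use~\eqref{eq:trivial}. Otherwise write $T=T_0R^n$ with $R\le T_0<R^2$ and $n\le1/\tau$. Let $V$ be the union of the grid cubes of side $1/T_0$ that meet $V_T$. Since $1/R=o(\kappa)$, on each of these cubes $\nabla^2\varphi$ has norm at least $\kappa/2$ and varies by at most $\kappa/4$.

\smallskip\noindent\emph{Step 1: one subspace.}
Let $T'=T_0R^j$ with $0\le j<n$, and let $I\subseteq V$ be a grid cube of side $1/T'$ with centre $u_0$. Form $N(h)$ at $(T',u_0)$. For a linear subspace $E\subseteq\R^d$, let $J(h)$ be the factor by which $A_RN(h)$ multiplies volumes in $E$. We claim that
\begin{equation}\label{eq:one}
\int_{[-1/2,1/2]^m}\frac{dh}{J(h)}\ll\kappa^{-1}\log R.
\end{equation}
Let $\gamma(h)=N(h)^{-1}e_1=(1,h,c)$, and let $\nu(h)=(b\cdot h-c,-b,1)$ be the last row of $N(h)$. Put
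\[
\rho(h)=\dist(\gamma(h),E)+\dist(\nu(h),E^\perp).
\]
Let $w$ be a unit multivector of $E'=N(h)E$, with coordinates $w_S$ indexed by subsets $S\subseteq\{1,\dots,d\}$. The map $A_R$ divides $w_S$ by $R$ if $1\in S$ and $d\notin S$, and it shrinks no other coordinate. The coordinates with $1\notin S$ have norm $\dist(e_1,E')\asymp\dist(\gamma,E)$. Those with $d\in S$ have norm $\dist(e_d,E'^\perp)\asymp\dist(\nu,E^\perp)$. Therefore
\[
J(h)\gg 1/R+\rho(h).
\]

Let $\Delta$ denote the difference of the values at two points $h$ and $\tilde h$. Then $|\Delta\gamma|,|\Delta\nu|\ll|\Delta h|$ and $\Delta\nu\cdot\Delta\gamma=-\Delta b\cdot\Delta h$. Splitting this inner product along $E\oplus E^\perp$ gives
\[
|\Delta b\cdot\Delta h|\ll\bigl(\rho(h)+\rho(\tilde h)\bigr)|\Delta h|.
\]
Take an eigenvector of $\nabla^2\varphi(u_0)$ whose eigenvalue has modulus at least $\kappa/2$. If $\Delta h$ is parallel to it, the left side is at least $\kappa|\Delta h|^2/4$. On each chord of the cube in this direction, let $\tilde h$ minimize $\rho$. Then $\rho(h)\gg\kappa|h-\tilde h|$ along the chord. Integrating $(1/R+\kappa|h-\tilde h|)^{-1}$ along the chords proves~\eqref{eq:one}.

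\smallskip\noindent\emph{Step 2: few subspaces matter.}
Give a primitive subgroup $W\subseteq\Lambda$ of rank $k$ the weight $R^{-3k(d-k)}/\covol(W)$. Let $\tilde\alpha(\Lambda)$ be the largest weight. Then $\tilde\alpha\le\alpha\le R^{3d^2}\tilde\alpha$.

Each map $A_RN(h)$ changes weights by a factor of at most $CR$ in either direction, for a constant $C$. So a subgroup of largest weight in $A_RN(h)\Lambda$ comes from a subgroup of $\Lambda$ of weight at least $\tilde\alpha(\Lambda)/(CR)^2$. We claim that these subgroups of $\Lambda$ form a chain, so that there are at most $d+1$ of them.

Suppose that two of them, $W$ and $W'$, are incomparable. Their ranks exceed that of $W\cap W'$ by some $i,i'\ge1$. The sum of $k(d-k)$ over $W,W'$ exceeds its sum over $W\cap W',W+W'$ by $2ii'\ge2$. By (F5), the weights of $W\cap W'$ and of the saturation of $W+W'$ then have product at least $R^6\tilde\alpha(\Lambda)^2/(CR)^4$. For large $B$ this exceeds $\tilde\alpha(\Lambda)^2$, which is impossible.

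\smallskip\noindent\emph{Step 3: iteration.}
Take $\Lambda=\Lambda_{T'}(u_0)$ and apply~\eqref{eq:one} to the span of each member of the chain. With bounded distortion, this gives
\[
\int_I\tilde\alpha(\Lambda_{RT'}(u))\,du\ll\kappa^{-1}\log R\int_I\tilde\alpha(\Lambda_{T'}(u))\,du.
\]
The grids are nested because $R$ is an integer. Sum over $I$, iterate over $j$, and use~\eqref{eq:trivial} at $T_0$. The integral in the lemma is
\[
\ll R^{3d^2}\,(\kappa^{-1}\log R)^{1/\tau}\,R^2\ll B^{(3d^2+3)\tau}(\log B)^{1/\tau}\ll B^\eps.
\]
This proves the lemma.\qed
\end{proof}

We now fix the parameters
\[
L=B^{1/(2(d+1)^2)},\qquad K=L^{1/(24d^2)},\qquad B^{\eps_0}=K^{1/2},
\]
and take $\kappa=B^{-\eta}$ from Lemma~\ref{lem:mean} for $\eps_0$. A \emph{small cube} is a grid cube of side $1/B$ in $\R^m$, and a \emph{large cube} is one of side $L/B$. A zero \emph{over} a set is an integer zero in our chart, with $B/2<|x|\le B$, whose coordinate $u$ lies in that set.

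\begin{lemma}[Short Vectors]\label{lem:short}
Let $V'$ be the union of the small cubes that meet $U_\kappa$. For $S>1$, let $z_S(u)$ be the number of nonzero vectors of $\Lambda_B(u)$ of length at most $1/S$. Then
\[
\int_{V'}z_S(u)\,du\ll S^{-m}K^{1/2}\log B.
\]
\end{lemma}
\begin{proof}
Let $x\in\Z^d\setminus\{0\}$ satisfy $|M_{B,u}x|\le1/S$ for some $u\in V'$. If $x_1=0$, then $x'=0$ and then $x_d=0$, which is excluded. So $H\le|x_1|<2H$ for a power of two $H$ with $1\le H\le B$. The set of all $u$ at which $x$ is counted lies within $1/(SH)$ of $x'/x_1$. It thus has measure $O((SH)^{-m})$.

Also $|M_{H,u}x|\ll1$. By bounded distortion, $|M_{H,\tilde u}x|\ll1$ for all $\tilde u$ within $1/H$ of $u$. These $\tilde u$ form a subset of $V_H$ of measure $\gg H^{-m}$. By (F4), the vectors $x$ with a given $H$ therefore contribute $O\bigl(S^{-m}\int_{V_H}\alpha(\Lambda_H(\tilde u))\,d\tilde u\bigr)$. Apply Lemma~\ref{lem:mean} and sum over $H$.\qed
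\end{proof}

\begin{lemma}[Zeros over One Cube]\label{lem:cube}
Let $I$ be a cube with centre $u_0$ that meets $U$, and let $n(I)$ be the number of zeros over it.
\begin{compactenum}
\item If $I$ is small, then $n(I)\ll\ell_1\cdots\ell_d/\ell_{d-2}$, where the $\ell_i$ belong to $\Lambda_B(u_0)$. If moreover $d=3$, then $n(I)\ll\ell_1^{1/2+\eps}$.
\item If $I$ is large and $\lambda_1(\Lambda_{B/L}(u_0))\ge L^{-1/(4d)}$, then $n(I)\ll L^{m-1/4}$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $1/T$ be the side of $I$. For a zero $x$ over $I$, put
\[
y=M_{T,u_0}x-T\,\partial_v\psi(u_0,0)\,e_d.
\]
Let $q$ be the quadratic term of the Taylor series of $\psi$ at $(u_0,0)$. Since $|u-u_0|,|v|\ll1/T$,
\[
y_1=x_1/T,\qquad y'=x_1(u-u_0),\qquad y_d=Tx_1\bigl(q(u-u_0,v)+O(T^{-3})\bigr).
\]
Consequently
\begin{equation}\label{eq:near}
|y|\ll B/T,\qquad y_1y_d-q(y',1)=O(B^2/T^3).
\end{equation}

(1) Here $T=B$. Use the coordinates on $\Z^d$ given by a reduced basis of $\Lambda_B(u_0)$. By~\eqref{eq:near} and (F4), the $i$th coordinate of the zeros ranges over an interval of length $O(\ell_i)$. Fix the last two coordinates, in $O(\ell_{d-1}\ell_d)$ ways. The resulting polynomial is nonzero, because there is no linear exit. By (F1) it has $O(\ell_1\cdots\ell_{d-3})$ zeros in the box. If $d=3$, the zeros lie on $O(\ell_3)=O(1)$ planes within a cube of side $O(\ell_1)$, so Lemma~\ref{lem:small} gives the second bound.

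(2) Here $T=B/L$. Evaluate the $\binom{d+2}{2}$ monomials in $x$ of degree at most two at equally many zeros over $I$. The determinant is an integer. It does not change if we use the monomials in $y$, because $x\mapsto y$ is affine with determinant one. By column operations, replace the column of $y_1y_d$ by that of $y_1y_d-q(y',1)$, whose entries are $O(L^2/T)$. The degrees of the monomials sum to $d(d+2)$. So the determinant is
\[
O(L^{d(d+2)}/T)=O(L^{(d+1)^2}/B)=O(B^{-1/2}),
\]
and it vanishes for large $B$.

Hence some nonzero integer polynomial of degree at most two vanishes at all zeros over $I$. Since $g$ is absolutely irreducible of degree at least three, these zeros lie on an algebraic subset of $X$ of dimension at most $d-2$ and bounded degree. In reduced coordinates they lie in a cube of side $O(L^{1+1/(4d)})$. Lemma~\ref{lem:small} gives the claim, because $(1+\frac1{4d})(m-\frac12)<m-\frac14$.\qed
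\end{proof}

\noindent{\bf Zeros away from Flat Points.}
We show that there are $O(B^mK^{-1/3})$ zeros over $U_\kappa$. Divide the small cubes that meet $U_\kappa$ into three classes, using a large constant $C$. By bounded distortion, sums over these cubes are comparable to $B^m$ times integrals.

\smallskip\noindent\emph{Class 1: $\ell_{d-2}\ge K$.}
Here $n(I)\ll\alpha(\Lambda_B(u))/K$ for $u\in I$. By Lemma~\ref{lem:mean}, this class contributes $O(B^mK^{-1/2})$.

\smallskip\noindent\emph{Class 2: $\ell_{d-2}<K$ and $\ell_1\ge CK^3$.}
Put $S=K^3$. For $u\in I$ we have $z_S(u)\ge1$, so (F4) gives $z_S(u)\gg S^{-(m-1)}\ell_1\cdots\ell_{d-3}$. Hence $n(I)\ll K^2S^{m-1}z_S(u)$. By Lemma~\ref{lem:short}, this class contributes $O(B^mK^{-1/2}\log B)$.

\smallskip\noindent\emph{Class 3: the remaining cubes.}
Here $\ell_1<CK^3$, so $n(I)\ll K^{3d}$. Among the large cubes that meet $U_\kappa$, call those that violate the hypothesis of Lemma~\ref{lem:cube}(2) \emph{bad}. On a bad cube, $\alpha(\Lambda_{B/L}(u))\gg L^{1/(4d)}$. By Lemma~\ref{lem:mean}, the bad cubes have total measure $O(K^{1/2}L^{-1/(4d)})$. So the number of zeros of Class 3 over bad cubes is
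\[
O\bigl(B^mK^{3d+1/2}L^{-1/(4d)}\bigr)=O\bigl(B^mK^{1/2-3d}\bigr).
\]
The other $O((B/L)^m)$ large cubes carry $O(B^mL^{-1/4})$ zeros in total.

\smallskip
Adding the contributions gives $O(B^mK^{-1/3})$. As $K$ is a fixed positive power of $B$, unit balls around these zeros meet the requirement of (T).

\smallskip\noindent{\bf Zeros near Flat Points, $d\ge4$.}
By the \L{}ojasiewicz inequality, there is $\theta\in(0,2/5)$ such that every point of $U\setminus U_\kappa$ is within $O(B^{-\theta})$ of a flat point. The zeros over this set lie within $O(B^{1-\theta})$ of finitely many fixed lines. They are covered by $O(B^\theta)$ balls of radius $B^{1-\theta}$. The sum in (T) for these balls is $O(B^{d-2-\theta(d-3)})$. This completes the proof for $d\ge4$.

\smallskip\noindent{\bf Zeros near Flat Points, $d=3$.}
Now $u$ is a real number. We count the zeros with $|u-u_*|\ll B^{-\theta}$, where $u_*$ is flat. The tangent line meets the curve $F=0$ to order at most four. So $\varphi''$ vanishes at $u_*$ to order at most two.

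For a small interval $I$, Lemma~\ref{lem:cube} gives $n(I)\ll\min(\ell_2,\ell_1^{1/2+\eps})$, and~\eqref{eq:trivial} gives $\ell_1\ell_2\ll B$. Hence $n(I)\ll B^{1/3+\eps}$. The range $|u-u_*|\ll B^{-2/5}$ thus contributes $O(B^{14/15+\eps})$ zeros.

Cover the remaining small intervals by $O(\log B)$ intervals $J$ of the following kind. The centre of $J$ is at distance $\rho$ from $u_*$, where $B^{-2/5}\ll\rho\ll B^{-\theta}$, and $|J|=\rho/100$. On the $27$-fold dilate of $J$, the function $\varphi''$ has constant sign, varies by a bounded factor, and satisfies $|\varphi''|\gg\rho^2$. We check the hypotheses of (F6) for $M_{B,u}$.

Let $W$ be generated by $x\in\Z^3$, or let it have rank two and primitive normal vector $a\in\Z^3$. Then $\covol(M_{B,u}W)$ is the norm of, respectively,
\[
(x_1/B,\ x_2-ux_1,\ Bp_1(u))\qquad\text{or}\qquad(Bp_2(u),\ p_2'(u),\ a_3/B),
\]
where
\begin{align*}
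p_1&=x_3-x_1\varphi-(x_2-ux_1)\varphi', & p_1'&=-(x_2-ux_1)\varphi'',\\
p_2&=a_1+a_2u+a_3\varphi, & p_2''&=a_3\varphi''.
\end{align*}
For each coordinate function $k$ there is an affine function $w$ with $|k'|\asymp|w|$ on the dilate. For $k=Bp_2$, this holds because $p_2'$ is monotone with slope constant up to a bounded factor. In particular, $k$ has at most two intervals of monotonicity.

Let $J_1$ be a subinterval of the dilate and let $t<1/2$. Let $J_2\subseteq J_1$ be an interval on which $k$ is monotone and $|k|<t\sup_{J_1}|k|$. Then
\[
2t\sup_{J_1}|k|\ \ge\ \int_{J_2}|k'|\ \gg\ \frac{|J_2|^2}{|J_1|^2}\int_{J_1}|k'|\ \ge\ \frac{|J_2|^2}{2|J_1|^2}\sup_{J_1}|k|.
\]
The middle inequality holds for $|w|$ in place of $|k'|$, and hence for $|k'|$. So every coordinate function is good with a uniform constant, and therefore so is the covolume.

Next, $\sup_J|p_1|\gg\rho^4$. If $(x_1,x_2)\ne0$, this follows from $\int_J|p_1'|\gg\rho^4$. Otherwise $|p_1|=|x_3|\ge1$. Likewise $\sup_J|p_2|\gg\rho^4$. If $a_3\ne0$, this follows from $|p_2''|\gg\rho^2$. Otherwise $p_2$ is a nonzero affine function with integer coefficients. So (F6) applies with $\sigma\asymp\min(1,B\rho^4)$.

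Since $\ell_1\ll B$, summing the bound of (F6) over dyadic values of $t$ gives
\[
\int_J\ell_1^{1/2}\,du\ll\rho\,\sigma^{-1/2}\log B\ll\bigl(\rho+B^{-1/2}\rho^{-1}\bigr)\log B\ll\bigl(B^{-\theta}+B^{-1/10}\bigr)\log B.
\]
By Lemma~\ref{lem:cube}(1) and bounded distortion, the remaining range therefore contributes $O(B^{1-\theta+\eps}+B^{9/10+\eps})$ zeros. For small $\eps$, every contribution is $O(B^{1-\delta})$ with some $\delta>0$. So (T) applies for $d=3$ as well.\qed

\end{document}
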